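# The Exchange Rate Between Thresholds and Variables in Multilevel Threshold Elements

Claude

*Autonomous unpublished manuscript*

**Abstract**—A threshold element can be given more threshold levels or more variables. We ask how many variables are needed to do the work of a given number of thresholds. Inputs in $\mathbf R^n$, $n\ge2$, pass through a fixed Borel preprocessor with $m$ real outputs, and every dichotomy of every finite set that is separable with $k$ thresholds must become separable with $j$. We show that the least possible $m$ is exactly $\binom{n+d}{n}-1$, where $d=k$ if $j=1$, and $d$ is the least odd positive integer exceeding $k-j$ otherwise. No continuity is assumed. Thus for $k\ge3$, giving up one threshold requires about $n^3/6$ variables, while no number of thresholds makes up for a single variable. For $j=1$ we also find all optimal preprocessors.

**Index Terms**—Classifier, feature map, linear separability, multilevel threshold element, parallel hyperplanes, Radon transform.

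## I. INTRODUCTION

There are two classical ways to strengthen a threshold element. One is to give it $k$ thresholds, so that it divides the input space by $k$ parallel hyperplanes [2], [3]. The other is to give it more variables, computed from the inputs by a fixed nonlinear preprocessor [4].

Ólafsson and Abu-Mostafa [1] compared thresholds with variables by counting dichotomies. They reinterpreted the formula of [3] as a lower bound, of order $N^{n+k-1}$ for $N$ points in general position in $\mathbf R^n$, and argued that thresholds add more capacity than variables. Anthony [5] later proved an upper bound of the same order for fixed $n$ and $k$. In the exponent of the count, then, a threshold and a variable are worth the same.

Counting does not tell us whether one element can do the work of another. Here we ask how many variables a $j$-level element needs, behind one fixed preprocessor, to replace all $k$-level elements with $n$ variables.

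The counts above show that at least $n+k-j$ are needed. The case $j=1$ is a question about embedding a class of functions in half spaces [6]. There, Forster's theorem [7], applied to the parities of at most $k$ binary variables, gives the lower bound $\big(\sum_{i\le k}\binom ni\big)^{1/2}-1$. Exponential lower bounds have recently been proved for intersections of two half spaces [8], but that result concerns nonparallel hyperplanes. All these bounds hold even when the preprocessor is adapted to a finite input set. For a fixed preprocessor we know of no better ones, and of no treatment of $1<j<k$.

We will determine the exact number for all $k$ and $j$, all $n\ge2$, and arbitrary fixed Borel preprocessors. The main step shows that a preprocessor which succeeds must have a hidden smooth structure. The passage from measurable to continuous to smooth follows a pattern familiar from functional equations [9]. Once smoothness is available, we use a classical property of osculating spaces [10]. Our description of the optimal preprocessors for $j=1$ is related to the characterizations of Veronese varieties by Bompiani and Trépreau [11], which assume smoothness from the start.

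## II. DEFINITIONS AND PROBLEM DESCRIPTION

A $k$-level threshold element (k-TE) has a weight vector $w$ and thresholds $t_1<\dots<t_k$. Its output is the sign of $\pm\prod_i(w\cdot x-t_i)$. On a finite set $S$ the thresholds can be kept away from the values $w\cdot x$. Hence a dichotomy of $S$ is separable by a k-TE exactly when it is given by the sign of $q(w\cdot x)$, for some $w$ and some real polynomial $q$ of degree at most $k$.

A *preprocessor* is a Borel map $\varphi:\mathbf R^n\to\mathbf R^m$. We say that $\varphi$ *reduces $k$ to $j$* if the following holds for every finite $S\subset\mathbf R^n$: each dichotomy of $S$ separable by a k-TE is given by the sign of $q(a\cdot\varphi(x))$, for some $a\in\mathbf R^m$ and some $q$ of degree at most $j$. Both $a$ and $q$ may depend on the dichotomy and on $S$, but $\varphi$ may not. We want $m(n,k,j)$, the least $m$ for which such a $\varphi$ exists.

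Let us begin with an example. Take the four thresholds $-1,0,1,3$, and put $\sigma=w\cdot x$. The cubic $p=\sigma^3-\sigma$ crosses the level $0$ at the first three thresholds and the level $24$ only at the fourth. So $p(p-24)$ has the required sign, and the monomials in $x$ of degree at most three allow two thresholds to replace these four. A quadratic in $\sigma$ could do this on the whole line only if $t_1+t_4=t_2+t_3$. It is not obvious that a cubic works for every choice of thresholds, or that features other than polynomials cannot do better.

Define

$$
d=\begin{cases}k,& j=1,\\ \text{the least odd positive integer greater than } k-j,& j\ge2.\end{cases}\tag{1}
$$

Note that $1\le d\le k$.

**Theorem 1:** For $n\ge2$ and $k,j\ge1$,

$$
m(n,k,j)=\binom{n+d}{n}-1.\tag{2}
$$

The lower bound holds even if $\varphi$ is only required to serve the finite sets in general position inside one given ball.

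**Theorem 2:** Let $n\ge2$ and $m=\binom{n+k}{n}-1$. A preprocessor $\varphi:\mathbf R^n\to\mathbf R^m$ reduces $k$ to $1$ if and only if there is a polynomial $Q$, positive on $\mathbf R^n$, such that $Q,Q\varphi_1,\dots,Q\varphi_m$ is a basis of the polynomials of degree at most $k$.

Balls are always open. A set is *residual* if its complement is meager. We use the following standard facts, in which $W^s$ is the $L^2$ Sobolev space of order $s\ge0$.

- **(F1)** A Borel map has a continuous restriction to some residual set. If a subset of a product of Euclidean spaces is meager, then so are its sections over a residual set of parameters (Kuratowski–Ulam) [12, Sec. 8].
- **(F2)** The Radon transform in $\mathbf R^n$ takes compactly supported functions in $W^s$ to functions of the hyperplane that are locally in $W^{s+(n-1)/2}$ [13, Sec. II.5].
- **(F3)** The continuous functions in $W^s_{\rm loc}$ are closed under products, and under reciprocals where they do not vanish. They are of class $C^r$ if $s>r+n/2$ [14, Chs. 1, 2].

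## III. LOWER BOUND

We first choose thresholds that are hard to imitate with a polynomial in one variable.

**Claim 1:** There are $s_1<\dots<s_k$ with the following property. If $p$ is a nonconstant polynomial of degree less than $k$, if $q\ne0$ has degree at most $j$, and if

$$
q(p(\sigma))\prod_{i=1}^k(\sigma-s_i)\ge0\quad\text{for all real }\sigma,\tag{3}
$$

then $\deg p\ge d$.

*Proof:* Take the $s_i$ algebraically independent over the rationals, with $s_1,\dots,s_{k-1}\in[0,1]$ and $s_k=R$ large in terms of $k$. After an affine change in the argument of $q$, we may assume that $p$ is monic and $p(0)=0$.

Call $\tau$ a *level* if it is a root of $q$ of odd multiplicity and $p-\tau$ changes sign somewhere. By (3), the points where $p$ crosses a level are exactly the $s_i$. Let there be $h\le j$ levels. Since $\deg p<k$, we have $h\ge2$, and so $j\ge2$. Each $s_i$ is algebraic over the field generated by the levels and the $\deg p-1$ free coefficients of $p$. Hence $k\le\deg p-1+h$, and $\deg p>k-j$.

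It remains to show that $\deg p$ is odd. Suppose it is even, and let $\tau_1>\tau_2$ be the two highest levels. Since $p\to+\infty$ in both directions, $p(s_1)=p(s_k)=\tau_1$. On $[s_{k-1},s_k]$ we have $\tau_2\le p\le\tau_1$. Therefore $\tilde p=(p-\tau_2)/(\tau_1-\tau_2)$ is bounded by $1$ on $[R/2,R]$. Rescaling, and using the equivalence of norms on polynomials of degree less than $k$, gives $|\tilde p'|\le C_k/R$ on $[0,R]$. But $\tilde p$ takes both values $0$ and $1$ in $[0,1]$, which is impossible for $R>C_k$. ∎

Now let $\varphi$ reduce $k$ to $j$ on the sets in general position in a given ball. By (F1), there are a ball $O$ inside it and a residual subset $X$ of $O$ such that $\varphi|_X$ is continuous. Choose $O$ and $X$ so that the affine hull of $\varphi(X)$ has the least possible dimension. Using coordinates in this hull can only decrease $m$, so we assume that the hull is $\mathbf R^m$. Some separable dichotomy in $X$ is nonconstant, so $m\ge1$.

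Put $D=m+1$, $\Phi=(1,\varphi)$, and $e_0=(1,0,\dots,0)$. By minimality,

$$
\psi\cdot\Phi=0\text{ on }X\cap O'\text{ for some ball }O'\subset O\quad\Longrightarrow\quad\psi=0.\tag{4}
$$

This remains true when we shrink $O$ and intersect $X$ with the smaller ball. We must prove $D\ge\binom{n+d}{n}$.

**Claim 2:** For any $w\ne0$ and $t_1<\dots<t_k$, there are a unit vector $a$ and a polynomial $q\neq0$ of degree at most $j$ such that

$$
q(a\cdot\varphi(x))\prod_{i}(w\cdot x-t_i)\ge0\quad\text{for all }x\in X.\tag{5}
$$

In particular, $a\cdot\varphi(x)$ is a root of $q$ at every point of $X$ on one of the $k$ hyperplanes.

*Proof:* Choose a sequence dense in $X$, in general position and off the hyperplanes. For each initial segment the hypothesis gives $a$ and $q$. Normalize $a$ and the coefficient vector of $q$ to length one, and pass to a limit along a subsequence. Then (5) holds on the sequence, and by continuity on $X$. The last assertion holds because $X$ is dense on both sides of each hyperplane. ∎

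Write $x=(x',x_n)$, and attach to $y\in\mathbf R^n$ the hyperplane

$$
H_y=\{x:\ x_n+y_n=x'\cdot y'\},
$$

whose normal is $(-y',1)$. Incidence is symmetric: $x\in H_y$ if and only if $y\in H_x$.

Let $G_0$ be the set of $y$ for which $(H_y\cap O)\setminus X$ is meager in $H_y$. The map $(y,z')\mapsto(z',z'\cdot y'-y_n)$ is a submersion, so it pulls meager sets back to meager sets. By (F1), $G_0$ is residual. For fixed $x$, the map $(y',z')\mapsto(z',x_n+(z'-x')\cdot y')$ is a submersion where $z'\ne x'$. So the same argument shows that $G_0\cap H_x$ is residual in $H_x$ for *every* $x$. Here we have used $n\ge2$.

For $y\in G_0$ and a ball $O'\subset O$, let

$$
U(y,O')=\operatorname{span}\Phi(X\cap H_y\cap O').
$$

This subspace is *lower semicontinuous* on $G_0$: if $y_\nu\to y$ in $G_0$, each vector of $U(y,O')$ is a limit of vectors of $U(y_\nu,O')$. Indeed, $X$ is dense in each $H_{y_\nu}\cap O'$, and $\Phi|_X$ is continuous. A lower semicontinuous family of subspaces has maximal dimension on a relatively open set, and it is continuous there.

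A *window* is a pair $(O',G)$, where $O'\subset O$ is a ball and $G$ is a nonempty open set such that $H_y$ meets $O'$ for all $y\in G$.

**Claim 3:** After shrinking $O$, there is a window $(O,G)$ such that $U(y)=U(y,O)$ has the following properties.

a) It is continuous, of constant dimension, on $G\cap G_0$.

b) For a residual set of $y$ in $G$, which we call *regular*, we have $y\in G_0$ and $U(y,O')=U(y)$ for every ball $O'\subset O$ that meets $H_y$.

c) If $y$ is regular and $H_y$ is one of the hyperplanes in Claim 2, then $(-\tau,a)\perp U(y)$ for some root $\tau$ of $q$.

*Proof:* Choose a window that minimizes $r=\max_{y\in G\cap G_0}\dim U(y,O')$, and call its ball $O$. Shrink $G$ so that the maximum is attained throughout $G\cap G_0$. This gives a).

Fix a ball $O'\subset O$ with rational center and radius. By minimality, every nonempty open subset of $G$ whose hyperplanes meet $O'$ contains a point $y\in G_0$ with $\dim U(y,O')=r$. By semicontinuity, the same holds at all nearby points of $G_0$. Thus the exceptions to b) for this $O'$ form a nowhere dense set. There are countably many such balls, and b) follows.

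For c), the function $a\cdot\varphi$ is continuous on $X\cap H_y$ and takes only roots of $q$ as values. It therefore equals one root $\tau$ on $X\cap H_y\cap O'$, for some ball $O'$ meeting $H_y$. Now apply b). ∎

The map $\Phi$ need not be smooth, even on $X$. The next claim encloses it in something that is.

**Claim 4:** There is a window $(O_1,G_1)$, with $G_1\subset G$ and with $O_1$ covered by its hyperplanes, and there are subspaces $A(x)\subset\mathbf R^D$, $x\in O_1$, such that:

a) $\Phi(x)\in A(x)$ for $x\in X\cap O_1$;

b) $A(x)\subset U(y)$ for regular $y\in G_1$ and all $x\in H_y\cap O_1$;

c) the orthogonal projector $P(x)$ onto $A(x)$ is of class $C^D$.

*Proof:* We first obtain a continuous $P$. On the open set of $x\in O$ for which $H_x$ meets $G$, define

$$
A(x)^\perp=\operatorname{span}\{U(y)^\perp:\ y\in H_x\cap G\cap G_0\}.
$$

This is lower semicontinuous, by Claim 3a) and the density of $G_0$ in every $H_x$. Take a ball $O_1$ on which its dimension is maximal, and let $G_1$ consist of the $y\in G$ for which $H_y$ meets $O_1$. Then a) and b) hold, and $P$ is continuous.

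Suppose now that a) and b) hold with $P$ continuous and in $W^s_{\rm loc}$. We show how to raise $s$ by one. For $y\in G_1$ put

$$
\tilde U(y)=\operatorname{span}\{A(x):\ x\in H_y\cap O_1\}.
$$

For regular $y$ we have $\tilde U(y)=U(y)$, by a), b), and Claim 3b). For every $y\in G_1$, the space $\tilde U(y)$ is spanned by the vectors

$$
\int_{H_y}P(x)\chi(x)\,dx',\qquad\chi\in C_c^\infty(O_1;\mathbf R^D),\tag{6}
$$

since a vector $\psi$ orthogonal to all of them has $P(x)\psi=0$ on $H_y\cap O_1$.

Up to a smooth factor, (6) is a Radon transform. It is continuous in $y$, and it lies in $W^{s+1/2}_{\rm loc}$ by (F2). Near a point where $\dim\tilde U$ is maximal, finitely many of the vectors (6) form a basis of $\tilde U(y)$. By (F3), the projector onto $\tilde U(y)$ is therefore continuous and in $W^{s+1/2}_{\rm loc}$ on some ball $G_2\subset G_1$.

Now exchange the roles of $x$ and $y$, and put

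$$
A_2(x)^\perp=\operatorname{span}\{\tilde U(y)^\perp:\ y\in H_x\cap G_2\}.
$$

The same argument gives a ball $O_2\subset O_1$, covered by the hyperplanes of $G_2$, on which the projector onto $A_2(x)$ is continuous and in $W^{s+1}_{\rm loc}$. Discard from $G_2$ the hyperplanes that miss $O_2$. Since $A(x)\subset A_2(x)\subset\tilde U(y)$ for incident $x$ and $y$, properties a) and b) hold for $A_2$.

Starting from $s=0$, finitely many steps give $s>D+n/2$. Then c) follows from (F3). ∎

For $0\le i\le D$, let $V_i(x)$ be the space of $\psi\in\mathbf R^D$ such that all derivatives of $P(\cdot)\psi$ of order less than $i$ vanish at $x$. Thus $V_0(x)=\mathbf R^D$. Shrink $O_1$, and $G_1$ with it, so that each $\dim V_i(x)$ is constant. For $i<D$ and $\psi\in V_i(x)$, let

$$
T_i\psi(\xi)=\sum_{|\gamma|=i}\frac{\xi^\gamma}{\gamma!}\,\partial^\gamma P(x)\psi
$$

be the Taylor term of degree $i$. These terms form a space $L_i(x)\cong V_i(x)/V_{i+1}(x)$ of vector-valued homogeneous polynomials. Put $L_i(x)=0$ for $i\ge D$.

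**Claim 5:** We have $V_D(x)=0$, and hence $D=\sum_i\dim L_i(x)$. The partial derivatives of a member of $L_i(x)$ lie in $L_{i-1}(x)$.

*Proof:* Let $1\le i\le D$. The space $V_i(x)$ is the kernel of a $C^1$ matrix of constant rank, so each of its vectors extends to a local $C^1$ section $\psi(x)\in V_i(x)$. Differentiating $\partial^\gamma P(x)\psi(x)=0$ gives

$$
(\partial^\gamma P)\,\partial_\nu\psi=-(\partial_\nu\partial^\gamma P)\,\psi,\qquad|\gamma|<i.
$$

The equations with $|\gamma|<i-1$ say that $\partial_\nu\psi\in V_{i-1}$. For $i<D$, those with $|\gamma|=i-1$ say that $T_{i-1}(\partial_\nu\psi)=-\partial(T_i\psi)/\partial\xi_\nu$. This proves the last assertion.

If $V_{i-1}=V_i$, the derivatives of sections of $V_i$ lie in $V_i$, so $V_i(x)$ does not depend on $x$. Any vector $\psi$ in it then has $P\psi\equiv0$, and hence $\psi\cdot\Phi=0$ on $X\cap O_1$. By (4), $\psi=0$. The dimensions of $V_0,V_1,\dots$ therefore decrease strictly until they reach zero, and $V_D=0$. ∎

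We finish by crowding the $k$ hyperplanes together and magnifying. Fix $x_0\in X\cap O_1$, and write $L_i=L_i(x_0)$.

**Claim 6:** Let $y\in H_{x_0}\cap G_1$ and $w=(-y',1)$. There is a vector $u\ne0$ such that $(w\cdot\xi)^i u\in L_i$ for all $i\le d$.

*Proof:* Take $s_1,\dots,s_k$ from Claim 1. Regularity is a residual condition, so the $k$-tuples of parallel regular hyperplanes are dense among the parallel $k$-tuples in $G_1$. Along a sequence $\varepsilon\to0$ we can thus choose regular hyperplanes

$$
w_\varepsilon\cdot(x-x_0)=\varepsilon s_{\varepsilon,i},\qquad w_\varepsilon\to w,\quad s_{\varepsilon,i}\to s_i.
$$

Let $a_\varepsilon,q_\varepsilon$ be given by Claim 2, and put $\psi_\varepsilon=c_\varepsilon(-a_\varepsilon\cdot\varphi(x_0),a_\varepsilon)$ with $c_\varepsilon>0$.

Choose complements $E_i$ with $V_i(x_0)=E_i\oplus V_{i+1}(x_0)$. By Claim 5 we can write $\psi_\varepsilon=\sum_{i<D}\varepsilon^{-i}\psi_{\varepsilon,i}$ with $\psi_{\varepsilon,i}\in E_i$. Fix $c_\varepsilon$ by the condition $\sum_i|\psi_{\varepsilon,i}|=1$, and pass to a subsequence on which $\psi_{\varepsilon,i}\to\psi_i$. Taylor's theorem gives

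$$
g_\varepsilon(\xi):=P(x_0+\varepsilon\xi)\psi_\varepsilon\ \longrightarrow\ g(\xi):=\sum_iT_i\psi_i(\xi),
$$

locally uniformly. The polynomial $g$ is nonzero, and its homogeneous components lie in the spaces $L_i$.

Let $v=P(x_0)e_0$. Then $v\cdot\Phi(x_0)=1$, so $v\ne0$. By Claims 3c) and 4b), there are numbers $\tau_{\varepsilon,i}$ such that

$$
g_\varepsilon(\xi)=\tau_{\varepsilon,i}P(x_0+\varepsilon\xi)e_0\quad\text{when }w_\varepsilon\cdot\xi=s_{\varepsilon,i}\text{ and }x_0+\varepsilon\xi\in O_1.
$$

In the limit, $g$ equals a constant multiple of $v$ on each hyperplane $w\cdot\xi=s_i$. Interpolation and division give

$$
g(\xi)=p(w\cdot\xi)\,v+\rho(\xi)\prod_{i=1}^k(w\cdot\xi-s_i),\qquad\deg p<k,\tag{7}
$$

with $\rho$ a vector-valued polynomial.

Suppose $\rho\ne0$. The top homogeneous component of $g$ is then divisible by $(w\cdot\xi)^k$. In linear coordinates $(\sigma,\eta)$ with $\sigma=w\cdot\xi$, it is a sum of terms $\sigma^{\mu}\eta^\gamma u_\gamma$ with $\mu\ge k$. Apply $\partial_\eta^\gamma$, where $|\gamma|$ is maximal subject to $u_\gamma\ne0$. By Claim 5, $(w\cdot\xi)^\mu u_\gamma\in L_\mu$ for some $\mu\ge k\ge d$.

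Suppose instead that $\rho=0$. For any $\xi$, choose $\xi_\varepsilon\to\xi$ with $x_\varepsilon=x_0+\varepsilon\xi_\varepsilon\in X$. By Claim 4a) and the continuity of $\Phi|_X$,

$$
\psi_\varepsilon\cdot\Phi(x_\varepsilon)=g_\varepsilon(\xi_\varepsilon)\cdot\Phi(x_\varepsilon)\ \longrightarrow\ g(\xi)\cdot\Phi(x_0)=p(w\cdot\xi).
$$

Since $\psi_\varepsilon\cdot\Phi(x_0)=0$, we get $p(0)=0$. As $g\ne0$, the polynomial $p$ is nonconstant. Rewrite $q_\varepsilon(a_\varepsilon\cdot\varphi)$ as a polynomial in $\psi_\varepsilon\cdot\Phi$, normalize its coefficient vector, and pass to a further subsequence. Then (5) becomes (3) in the limit, with $q\ne0$. By Claim 1, $\mu=\deg p\ge d$, and the top component of $g$ shows that $(w\cdot\xi)^\mu v\in L_\mu$.

In both cases, repeated differentiation in the direction $w$ completes the proof. ∎

The multiples of the vectors $w$ in Claim 6 fill an open set. Hence the powers $(w\cdot\xi)^i$ span all forms of degree $i$. Choose $\binom{n+i-1}{i}$ of them that are linearly independent. They remain independent when each is multiplied by its own nonzero vector $u$. Therefore

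$$
D=\sum_i\dim L_i\ \ge\ \sum_{i=0}^d\binom{n+i-1}{i}=\binom{n+d}{n},\tag{8}
$$

which is the lower bound in Theorem 1.

## IV. UPPER BOUND

Let $\varphi$ list the nonconstant monomials in $x$ of degree at most $d$. There are $\binom{n+d}{n}-1$ of them, and $p(w\cdot x)$ is an affine function of $\varphi(x)$ whenever $\deg p\le d$. For $j=1$ we take $p(\sigma)=\prod_i(\sigma-t_i)$. For $j\ge2$, the number $d$ is odd and $k-d+1\le j$, so the following claim completes the proof of Theorem 1.

**Claim 7:** Let $d\le k$ be odd, and let $t_1<\dots<t_k$. There are polynomials $p$ of degree $d$ and $q$ of degree $k-d+1$ such that $q(p(\sigma))$ has the sign of $\prod_i(\sigma-t_i)$ for all real $\sigma$.

*Proof:* The case $d=1$ is trivial, so let $d\ge3$. Call $I_i=(t_i,t_{i+1})$, $1\le i<k$, the *gaps*, and put $\Delta_ip=p(t_{i+1})-p(t_i)$. A set $J$ of $d-1$ gap indices is *admissible* if each of its maximal runs of consecutive indices has even length. This is an evenness condition of the kind used by Gale [15]. Such sets exist, for example $\{1,\dots,d-1\}$. Define

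$$
\delta(J)=\big|\det(\Delta_i\sigma^l)_{i\in J,\ 1\le l\le d-1}\big|.
$$

By Rolle's theorem, a polynomial of degree less than $d$ with $\Delta_i=0$ for all $i\in J$ is constant. So $\delta(J)>0$, and there is a unique monic $p_J$ of degree $d$ with $p_J(0)=0$ and $\Delta_ip_J=0$ for $i\in J$.

The derivative $p_J'$ has one simple zero in each gap of $J$ and no other zeros. By admissibility it is positive on the gaps outside $J$ and beyond $t_1$ and $t_k$. Thus the values $p_J(t_i)$ are nondecreasing, and exactly $k-d+1$ of them are distinct. We call them the *levels*. Along a run $\alpha,\dots,\beta$ of $J$, the polynomial oscillates about one level. It lies above that level on $I_\alpha,I_{\alpha+2},\dots$ and below it on the other gaps of the run.

Choose $J$ to *minimize* $\delta(J)$, and let $p=p_J$. We show that these oscillations never reach a neighboring level.

Let $I_c$ be a gap of the run $\alpha,\dots,\beta$ with $c-\alpha$ even, and suppose there is a higher level, so that $\beta+1<k$. The set $J^*=(J\setminus\{c\})\cup\{\beta+1\}$ is admissible. Put $p^*=p_{J^*}$. Consider the $d\times d$ determinant of the $\Delta_i\sigma^l$ with $i\in J\cup\{\beta+1\}$ and $1\le l\le d$. By column operations, its last column may be replaced by either $\Delta_ip$ or $\Delta_ip^*$. Each of these columns has a single nonzero entry, so

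$$
\delta(J)\,\Delta_{\beta+1}p=\delta(J^*)\,\Delta_cp^*.
$$

By minimality, $\Delta_cp^*\le\Delta_{\beta+1}p$.

The difference $p^*-p$ has degree at most $d-1$, and $\Delta_c(p^*-p)=\Delta_cp^*>0$. Its derivative has a zero in each of the $d-2$ gaps of $J\setminus\{c\}$, and hence none in $I_c$. So $p^*-p$ increases on $I_c$, as does $p^*$. For $\sigma\in I_c$ it follows that

$$
p(\sigma)-p(t_c)<p^*(\sigma)-p^*(t_c)<\Delta_cp^*\le\Delta_{\beta+1}p.
$$

Thus $p$ stays below the next level. The reflection $t_i\mapsto-t_i$, $p(\sigma)\mapsto-p(-\sigma)$ preserves admissibility and $\delta$, so $p$ also stays above the preceding level.

Consequently $p$ takes a level as its value only at the points $t_i$, and $p'(t_i)\ne0$. Let $q$ be the monic polynomial whose roots are the levels. Then $q\circ p$ is monic, and its real zeros are the $t_i$, all simple. ∎

## V. THE CASE OF EQUALITY

We now prove Theorem 2. Let $\mathcal P$ be the space of polynomials on $\mathbf R^n$ of degree at most $k$. If $Q$ exists, then $\prod_i(w\cdot x-t_i)/Q(x)$ is an affine function of $\varphi(x)$, so $\varphi$ reduces $k$ to $1$.

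Conversely, suppose that $\varphi$ reduces $k$ to $1$ and $D=\dim\mathcal P$. The dimension cannot have dropped when $X$ was chosen in Section III, and (8) holds with equality term by term. In particular $A(x)=L_0(x)$ is a line. Shrink the window about $x_0$ so that $Pe_0\ne0$ on $O_1$. Then $\Phi$ agrees on $X\cap O_1$ with the $C^D$ map $\Psi=Pe_0/|Pe_0|^2$.

The functions $\psi\cdot\Psi$ form a $D$-dimensional space $\mathcal V$ that contains $1$. By (4), restriction to any ball is injective on $\mathcal V$. Equality in (8) also shows that, for each $x\in O_1$, every form of degree $k$ is the Taylor term at $x$ of exactly one member of $\mathcal V$ that vanishes to order at least $k$ there. Let $f_{x,w}$ be the member corresponding to $(w\cdot\xi)^k$. As a function of $w$, it is a homogeneous polynomial of degree $k$.

**Claim 8:** There are a ball $B\subset O_1$ and a polynomial $Q\in\mathcal P$, positive on $B$, such that $\mathcal V|_B=(\mathcal P/Q)|_B$.

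*Proof:* Let $y\in G_1$, and let $k$ parallel regular hyperplanes converge to $H_y$. Since $j=1$, Claim 2 gives a unit vector $\psi$ with $\psi\cdot\Psi=0$ on all $k$ of them. Passing to a limit and using Rolle's theorem in the direction $x_n$, we obtain a nonzero $f_y\in\mathcal V$ that vanishes to order at least $k$ along $H_y\cap O_1$. If $x\in H_y\cap O_1$ and $w$ is normal to $H_y$, then $f_y$ is a nonzero multiple of $f_{x,w}$.

Let $x\ne z$ be points of $O_1$ on a common hyperplane of $G_1$. For $w$ near its normal, Taylor's theorem gives $|f_{x,w}(z)|\le C|w\cdot(z-x)|^k$. The polynomial $w\mapsto f_{x,w}(z)$ is therefore divisible by $(w\cdot(z-x))^k$. Comparing degrees,

$$
f_{x,w}(z)=c(x,z)\,(w\cdot(z-x))^k\quad\text{for all }w.\tag{9}
$$

Choose disjoint balls $B'$ and $B$, centered at two points $x_1,z_1\in O_1$ of one hyperplane of $G_1$, so small that (9) applies to all $x\in B'$ and $z\in B$. By (9), each $c(x,\cdot)$ is continuous on $B$ and not identically zero. Put $h=c(x_1,\cdot)$.

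If $x\in B'$ lies with $x_1$ on some $H_y$, $y\in G_1$, then $f_{x,w}$ and $f_{x_1,w}$ are both nonzero multiples of $f_y$ when $w$ is normal to $H_y$. So $c(x,\cdot)$ is a nonzero multiple of $h$. Such points $x$ fill a set with nonempty interior, and the corresponding polynomials $(w\cdot(z-x))^k$ span $\mathcal P$. Hence $\mathcal V|_B$ contains $h\mathcal P$, and the two spaces are equal by dimension. Since $1\in\mathcal V$, we have $h=1/Q$ for some $Q\in\mathcal P$. Changing the sign of $h$ if necessary makes $Q$ positive on $B$. ∎

Thus $Q\Psi$ coincides on $B$ with a vector $\mathbf Q=(Q,Q_1,\dots,Q_m)$ whose entries form a basis of $\mathcal P$. It remains to extend this to every point $z\in\mathbf R^n$. Define a linear functional on $\mathcal P$ by $\lambda(\psi\cdot\mathbf Q)=\psi\cdot\Phi(z)$.

Let $\Pi=\prod_i(w\cdot x-t_i)$, where the $k$ hyperplanes are distinct, meet $B$, and avoid $z$. Apply the compactness argument of Claim 2 to $(X\cap B)\cup\{z\}$, normalizing $\psi$ to length one. It gives $\psi\ne0$ such that $\Pi\,(\psi\cdot\Phi)\ge0$ on this set. The nonzero polynomial $\psi\cdot\mathbf Q$ then vanishes on all $k$ hyperplanes, so it is a positive multiple of $\Pi$. Hence

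$$
\lambda(\Pi)\,\Pi(z)\ge0.\tag{10}
$$

Letting one hyperplane approach $z$ from either side, we see that $\lambda(\Pi)=0$ when the hyperplanes meet $B$ and one of them passes through $z$. For each $w$ in an open set, these products span the polynomials $(w\cdot(x-z))^i$, $1\le i\le k$. Together they span all members of $\mathcal P$ that vanish at $z$. So $\lambda$ is a constant $c$ times evaluation at $z$, and $c\ge0$ by (10). Finally, $\lambda(Q)=1$ gives $Q(z)>0$ and $\Phi(z)=\mathbf Q(z)/Q(z)$. This proves Theorem 2. ∎

## VI. DISCUSSION

Table I compares (2) with the bound $n+k-j$ obtained by counting dichotomies.

**TABLE I.** Variables needed to replace six thresholds by $j$

| $j$ | $d$ | $m(2,6,j)$ | $m(10,6,j)$ | Counting bound, $n=10$ |
|---|---|---|---|---|
| 6 | 1 | 2 | 10 | 10 |
| 5 | 3 | 9 | 285 | 11 |
| 4 | 3 | 9 | 285 | 12 |
| 3 | 5 | 20 | 3002 | 13 |
| 2 | 5 | 20 | 3002 | 14 |
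| 1 | 6 | 27 | 8007 | 15 |

Thresholds are paid for in pairs. For $k\ge3$, removing the first threshold raises the number of variables from $n$ to $\binom{n+3}{3}-1$, and removing the second costs nothing further. In the other direction there is no exchange at all, since $m(n,k,j)=n$ for every $j\ge k$.

The case $j=1$ gives an exact form to the comparison made in [1]. Measure an element by the number $\binom{n+k}{n}$ of adjustable coefficients in the smallest single-threshold element that replaces it. This number is symmetric in $n$ and $k$. Another threshold multiplies it by $(n+k+1)/(k+1)$, and another variable multiplies it by $(n+k+1)/(n+1)$. In this sense a threshold is worth more than a variable precisely when $k<n$. Moreover, although a k-TE has only $n+k$ parameters, replacing it takes as many variables as replacing all polynomial surfaces of degree $k$.

Two restrictions should be kept in mind. First, the smoothing argument needs $n\ge2$. Theorem 2 is false for $n=1$, where $(\theta,\theta^2,\dots,\theta^k)$ works for any strictly increasing function $\theta$. Second, the preprocessor must serve all finite input sets in a ball, or at least all those in general position for Theorem 1. We claim no lower bound for a preprocessor designed for one finite set, such as the binary cube. Whether (2) remains true when $\varphi$ may depend on $S$ is left open.

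## VII. SUMMARY

For $n\ge2$, a $j$-level element behind a fixed Borel preprocessor can replace all $k$-level elements on $\mathbf R^n$ if and only if it is allowed at least $\binom{n+d}{n}-1$ variables, with $d$ given by (1). Monomials attain this number. For a single threshold, the optimal preprocessors are the monomial map and its projective images with positive denominator.

## REFERENCES

[1] S. Ólafsson and Y. S. Abu-Mostafa, "The capacity of multilevel threshold functions," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 10, pp. 277–281, 1988.

[2] D. R. Haring, "Multi-threshold threshold elements," *IEEE Trans. Electron. Comput.*, vol. EC-15, pp. 45–65, 1966.

[3] R. Takiyama, "The separating capacity of a multithreshold threshold element," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-7, pp. 112–116, 1985.

[4] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, pp. 326–334, 1965.

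[5] M. Anthony, "Partitioning points by parallel planes," *Discrete Math.*, vol. 282, pp. 17–21, 2004.

[6] S. Ben-David, N. Eiron, and H. U. Simon, "Limitations of learning via embeddings in Euclidean half spaces," *J. Mach. Learn. Res.*, vol. 3, pp. 441–461, 2002.

[7] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, pp. 612–625, 2002.

[8] M. Bun and M. Juvekar, "UPP$^{\rm cc}$ is not closed under intersection," arXiv:2610.37634, 2026.

[9] A. Járai, *Regularity Properties of Functional Equations in Several Variables*. New York: Springer, 2005.

[10] P. Griffiths and J. Harris, "Algebraic geometry and local differential geometry," *Ann. Sci. École Norm. Sup.*, vol. 12, pp. 355–452, 1979.

[11] J.-M. Trépreau, "Une nouvelle caractérisation des variétés de Veronese," arXiv:1012.1008, 2010.

[12] A. S. Kechris, *Classical Descriptive Set Theory*. New York: Springer, 1995.

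[13] F. Natterer, *The Mathematics of Computerized Tomography*. Stuttgart: Teubner, 1986.

[14] H. Bahouri, J.-Y. Chemin, and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations*. Berlin: Springer, 2011.

[15] D. Gale, "Neighborly and cyclic polytopes," in *Proc. Sympos. Pure Math.*, vol. 7, pp. 225–232, 1963.
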